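\documentclass[10pt, conference, letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,xspace}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\alg}{\texttt{Q$^+$-Whittle-LFA}\xspace}
\allowdisplaybreaks

\begin{document}

\title{A Short Finite-Time Analysis of Whittle Index based Q-Learning with Linear Function Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the $\mathcal{O}(n^{-2/3})$ mean-square error bound that Xiong, Wang, Li and Singh state for \alg, an algorithm that learns Whittle indices for wireless edge caching. We write its two coupled updates as one preconditioned recursion. The bound then follows by expanding one quadratic form, with no separate lemmas for the fast error, the slow error or the boundedness of the iterates. The original statement needs a correction. Its slow step size is summable, contrary to its own hypotheses, and the claimed inequality is false once the conflicting hypothesis is removed. With corrected step sizes and an unconditional expectation on the left, we obtain the original right-hand side, constants included, at every iteration and under a weaker stability assumption.
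\end{abstract}

\begin{IEEEkeywords}
Wireless Edge Caching, Whittle Index Policy, Q-Learning, Stochastic Approximation, Finite-Time Analysis
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}

\IEEEPARstart{A}{} wireless edge server can hold only a few of the contents that its users request, and its choice determines how long they wait. Xiong, Wang, Li and Singh~\cite{xiong} model this choice as a restless bandit and rank contents by their Whittle indices~\cite{whittle}. When request and delivery rates are unknown, their algorithm \alg learns an index through a two-timescale stochastic approximation (2TSA). A Q-function parameter $\theta_n$ moves with a large step size $\gamma_n$, and an index estimate $W_n$ moves with a small step size $\eta_n$.

Their main result~\cite[Theorem~1]{xiong} bounds a weighted mean-square error of $(\theta_n,W_n)$ by $\mathcal{O}(n^{-2/3})$. In this paper, we give \textit{a short and self-contained proof of this bound}, after correcting its statement. All references to~\cite{xiong} concern the arXiv version.

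\subsection{The Statement and Its Correction}
The theorem in~\cite{xiong} assumes $\sum_n\eta_n=\infty$ and also takes $\eta_n$ proportional to $(n+1)^{-10/9}$. Read literally, it is vacuous. If the divergence condition is dropped, the inequality fails, because $W_n$ can stop short of its target. We show this in Section~\ref{sec:model}. We also show there that the conditional expectation in the statement must be replaced, and that the stated constants require some control of the first step sizes.

We therefore do not prove the inequality for the printed step sizes. Corollary~\ref{cor:main} proves it in expectation, with the printed constants, for shifted step sizes of orders $n^{-2/3}$ and $n^{-1}$. These satisfy the step-size assumption of~\cite{xiong}. Proposition~\ref{prop:minimal} shows that the printed fast step size can also be kept if only the rate is wanted.

\subsection{One Recursion in Place of Two}
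The error in~\cite{xiong} gives the fast variable the weight $\eta_n/\gamma_n$. Up to a scalar, this is the quadratic form of the \textit{inverse step-size matrix}. Expanding the form along one update cancels that matrix, so the first-order term is the ordinary inner product of the joint error with the joint drift. This term is negative, and every other term except the noise variance is a small multiple of it. The textbook argument for a single timescale then applies. Section~\ref{sec:analysis} states the result, and Appendix~\ref{app:main} contains the whole proof.

\section{Related Work}\label{sec:related}

Two lines of work bear on this paper.

\textbf{Whittle Index Learning} by Q-learning was studied in~\cite{fu,avrachenkov}. Finite-time bounds with linear and neural function approximation are stated in~\cite{xiong} and~\cite{xiongli}, respectively. The argument in~\cite{xiong} uses one lemma for the fast error, one for the slow error and one for their unweighted sum, before forming a weighted recursion.

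\textbf{Two-Timescale Stochastic Approximation} goes back to Borkar~\cite{borkar}. The work closest to ours is that of Doan~\cite{doan}, from which both~\cite{xiong} and we take the residual variables and the weight $\eta_n/\gamma_n$. Its proof uses two one-step lemmas and a boundedness lemma. Chen, Xu and Zhang~\cite{chen} combine two one-step lemmas into a third for the weighted error. Chandak, Haque and Bambos~\cite{chb} show that a noiseless slow update permits the rate $\mathcal{O}(1/n)$ for contractive maps, again through two recursions and a boundedness lemma. Vidyasagar~\cite{vidyasagar} obtains almost sure rates from the composite Lyapunov functions of Saberi and Khalil~\cite{saberi} and an almost supermartingale theorem. Sharper rates, constant step sizes and projected iterates are treated in~\cite{chandak,han,sarkar,lamouri,singh}.

These works allow noise in the slow update, which is absent here, and we claim no new rate. Our contribution is the shorter argument and the corrected statement. Its single-timescale ingredients are classical: the expansion of a squared error, as in~\cite{nemirovski}, and an induction in the style of Chung~\cite{chung}. No result of the works above is used in the proofs.

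\section{System Model and Problem Formulation}\label{sec:model}
In this section, we recall the algorithm and the claim of~\cite{xiong}, and explain what must be changed.

\subsection{\alg}
Fix a content and a threshold $R$. The state $S_n\in\{0,\ldots,S_{\max}\}$ counts pending requests, and $A_n=1$ means that the content is cached. The algorithm takes $A_n=0$ below $R$ and $A_n=1$ above $R$, and tosses a fair coin at $R$. Given features $\phi(s,a)\in\mathbb{R}^d$ and a discount factor $\alpha\in(0,1)$, it performs the updates
\begin{align*}
\theta_{n+1}&=\theta_n+\gamma_n\phi(S_n,A_n)\big[S_n-(1-A_n)W_n\\
&\qquad\qquad+\alpha V_{\theta_n}(S_{n+1})-\phi(S_n,A_n)^\intercal\theta_n\big],\\
W_{n+1}&=W_n+\eta_n\big(\phi(R,0)-\phi(R,1)\big)^\intercal\theta_n.
\end{align*}
Here $V_\theta(s)$ equals $\phi(s,0)^\intercal\theta$ for $s<R$, $\phi(s,1)^\intercal\theta$ for $s>R$, and the smaller of the two for $s=R$. The target of $W_n$ is the Whittle index $W^*:=W(R)$.

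\subsection{Two-Timescale Stochastic Approximation}
As in~\cite{xiong}, we analyze these updates in the form
\begin{align}
\theta_{n+1}&=\theta_n+\gamma_n[h(\theta_n,W_n)+\xi_{n+1}],\label{eq:fast}\\
W_{n+1}&=W_n+\eta_n g(\theta_n,W_n),\label{eq:slow}
\end{align}
where the noise $\{\xi_n\}$ is adapted to a filtration $\{\cF_n\}$. The initial point is deterministic; a random one is handled by conditioning on $\cF_0$. Norms are Euclidean.

\begin{assumption}\label{as:lip}
The maps $h$ and $g$ are Lipschitz with constants $L_h,L_g>0$ for the distance $\|\theta-\theta'\|+|W-W'|$. There is an $L_f$-Lipschitz map $f:\mathbb{R}\to\mathbb{R}^d$ with $h(f(W),W)=0$ for every $W$.
\end{assumption}

Write $\tilde\theta:=\theta-f(W)$ and $\tilde W:=W-W^*$. The joint error and the joint drift are the vectors
\begin{align*}
z:=(\tilde\theta,\tilde W),\qquad G:=\big(h(\theta,W),g(\theta,W)\big)
\end{align*}
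in $\mathbb{R}^{d+1}$. A subscript $n$ denotes evaluation at $(\theta_n,W_n)$.

\begin{assumption}\label{as:stable}
There is $\mu>0$ such that $z^\intercal G\le-\mu\|z\|^2$ for all $(\theta,W)$.
\end{assumption}

\begin{assumption}\label{as:noise}
For every $n$, we have $\E[\xi_{n+1}|\cF_n]=0$ and $\E[\|\xi_{n+1}\|^2|\cF_n]\le\Lambda$.
\end{assumption}

These assumptions follow from Assumptions~2--4 of~\cite{xiong}. In particular, \cite{xiong} requires, for all $(\theta,W)$,
\begin{align}\label{eq:separate}
\tilde\theta^\intercal h(\theta,W)\le-\mu_1\|\tilde\theta\|^2,\quad
\tilde Wg(\theta,W)\le-\mu_2\tilde W^2.
\end{align}
Adding the two inequalities gives Assumption~\ref{as:stable} with $\mu=\min(\mu_1,\mu_2)$.

\begin{remark}
The weakening matters. The map $g$ of \alg does not depend on $W$, so it violates the second inequality in~\eqref{eq:separate} for large $|\tilde W|$. Assumption~\ref{as:stable} admits such maps. For example, it holds with $\mu=1/2$ for $h=-\theta-W$, $g=\theta$ and $W^*=0$.

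It also covers the condition of~\cite{doan}, in which the second inequality in~\eqref{eq:separate} is imposed only at $\theta=f(W)$. In that case, with $c=L_g/\sqrt{\mu_1\mu_2}$,
\begin{align*}
\tilde Wg\le-\mu_2\tilde W^2+L_g\|\tilde\theta\||\tilde W|
\le-\tfrac{\mu_2}{2}\tilde W^2+\tfrac{\mu_1}{2}\|c\tilde\theta\|^2.
\end{align*}
Adding $(c\tilde\theta)^\intercal(ch)\le-\mu_1\|c\tilde\theta\|^2$ gives Assumption~\ref{as:stable} for the variables $(c\theta,W)$, with $\mu=\min(\mu_1,\mu_2)/2$. This rescaling affects only constants.
\end{remark}

\begin{remark}
As in~\cite{xiong}, the assumptions are hypotheses, and we do not verify them for particular features. The map $h$ in~\cite{xiong} also depends on $(S_n,A_n)$. Our proofs allow any such $\cF_n$-measurable argument, provided that the assumptions hold for each of its values with the same $f$ and the same constants.
\end{remark}

\subsection{The Claimed Bound}
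The error to be bounded is
\begin{align}\label{eq:M}
M_n:=\rho_n\|\tilde\theta_n\|^2+\tilde W_n^2,\qquad\rho_n:=\eta_n/\gamma_n.
\end{align}
We consider step sizes
\begin{align}\label{eq:steps}
\gamma_n=\frac{\bar\gamma}{(n+K)^p},\qquad\eta_n=\frac{\bar\eta}{(n+K)^q},
\end{align}
with positive parameters. Theorem~1 of~\cite{xiong} takes $(K,p,q)=(1,5/9,10/9)$ and asserts that $\E[M_{n+1}|\cF_n]\le B_n$ for $n\ge1$, where
\begin{align}
B_n&:=\frac{M_0}{(n+1)^2}+\frac{C_1\|z_0\|^2+\bar\gamma\bar\eta\Lambda}{(n+1)^{2/3}},\label{eq:B}\\
C_1&:=\big(L_h^2+L_f^2+2L_g^2(L_f+1)^2\big)\bar\gamma\bar\eta\nonumber\\
&\quad+2L_g^2(L_f+1)^2\big(L_f^2+(1+L_h\bar\gamma)^2\big)\bar\eta^3/\bar\gamma^3.\label{eq:C1}
\end{align}
The numerators $\bar\gamma,\bar\eta$ are called $\gamma_0,\eta_0$ there, and we read the undefined symbol $\alpha_0$ in its constant $C_1$ as $\bar\gamma$. Since $10/9>1$, these step sizes contradict the condition $\sum_n\eta_n=\infty$ in~\cite[Assumption~5]{xiong}. The other assumptions do not imply the claim.

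\begin{proposition}\label{prop:counter}
Let $d=1$, $h=-\theta$, $g=-W$, $W^*=0$ and $\theta_0=W_0=1$, with independent standard normal noise. Then Assumptions~\ref{as:lip}--\ref{as:noise} and~\eqref{eq:separate} hold, and so do the following.
\begin{enumerate}
\item If $q>1$ and no $\eta_n$ equals $1$, then $M_n$ is bounded below by a positive constant, whereas $B_n\to0$.
\item If $n\ge1$ and $\gamma_n\ne1$, then $\E[M_{n+1}|\cF_n]$ has no deterministic upper bound.
\item If $K=1$ and $p,q,\bar\eta$ are fixed, then $\E[M_2]>B_1$ for all large $\bar\gamma$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:counter}, which also shows that the first failure occurs for \alg itself. The argument in~\cite{xiong} breaks where it bounds $(n+1)^2(1-2\mu_2\eta_n)$ by $n^2$, which needs $\eta_n$ to be at least of order $1/n$. In view of the three items, we take $q\le1$, bound $\E[M_n]$, and use the shift $K$ to control the first steps.

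\section{Finite-Time Performance Analysis}\label{sec:analysis}
In this section, we state a bound for the step sizes~\eqref{eq:steps} and deduce~\eqref{eq:B} from it. Define
\begin{align*}
L&:=(1+L_f)\big(L_h+(2+L_f)L_g\big),\\
\varepsilon_n&:=2L\rho_n+L^2\gamma_n.
\end{align*}

\subsection{Finite-Time Analysis of \alg}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:lip}--\ref{as:noise} hold for~\eqref{eq:fast}--\eqref{eq:slow}, and use the step sizes~\eqref{eq:steps} with $0<p\le q\le1$. If an integer $N\ge0$ satisfies
\begin{align}\label{eq:N}
\varepsilon_N\le\mu\qquad\text{and}\qquad(N+K)\mu\eta_N\ge2,
\end{align}
then $\E[M_N]$ is finite and, for all $n\ge N$,
\begin{align}\label{eq:main}
\E[M_n]\le\Big(\frac{N+K}{n+K}\Big)^2\E[M_N]+\frac{2\Lambda}{\mu}\gamma_n.
\end{align}
\end{theorem}

The first term in~\eqref{eq:main} carries the starting error, and the second carries the noise. The coupling of the two updates contributes no term of its own. The proof is in Appendix~\ref{app:main}.

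\begin{remark}
If $p<q<1$, then~\eqref{eq:N} holds for all large $N$, whatever $\bar\gamma$, $\bar\eta$ and $K$ are. The same is true for $p<q=1$ when $\mu\bar\eta\ge2$. Thus $p=2/3$ gives the rate $\mathcal{O}(n^{-2/3})$, also with $K=1$, and a larger $p$ gives a faster rate. For $p=q=1$, $\mu\bar\eta\ge2$ and $2L\bar\eta<\mu\bar\gamma$, we obtain $\mathcal{O}(1/n)$, in agreement with~\cite{chb}.
\end{remark}

\subsection{Recovering the Claimed Bound}
A suitable shift allows $N=0$ and yields the constants of~\cite{xiong}.

\begin{corollary}\label{cor:main}
Let Assumptions~\ref{as:lip}--\ref{as:noise} hold. Take any $\bar\gamma>0$ and any
\begin{align}\label{eq:eta}
\bar\eta\ge\max\Big\{\frac{2L^2}{\mu L_h^2},\ \frac{2L^2}{\mu^2L_g^2L_h}\Big\},
\end{align}
and use~\eqref{eq:steps} with $(K,p,q)=(C_1^{3/2},2/3,1)$. Then, for all $n\ge0$,
\begin{align*}
\E[M_{n+1}]\le\frac{C_1\|z_0\|^2+\bar\gamma\bar\eta\Lambda}{(n+1)^{2/3}}\le B_n.
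\end{align*}
\end{corollary}

Both step-size sequences here have divergent sums and are square summable, and their ratio decreases to zero, as~\cite[Assumption~5]{xiong} requires. For completeness, we also record that under~\eqref{eq:separate} the rate is restored by changing the slow step size alone.

\begin{proposition}\label{prop:minimal}
Let Assumptions~\ref{as:lip} and~\ref{as:noise} and~\eqref{eq:separate} hold. If $(K,p,q)=(1,5/9,1)$ and $\mu_2\bar\eta\ge1/3$, then $\E[M_n]=\mathcal{O}(n^{-2/3})$ for every $\bar\gamma>0$. The constant $1/3$ cannot be lowered.
\end{proposition}

Both statements are proved in Appendix~\ref{app:cor}.

\section{Conclusion}
We corrected the finite-time bound for \alg and proved it by treating the two updates as one preconditioned recursion. The proof needs only a joint stability inequality, which, unlike the original pair of inequalities, allows an index update that depends on $\theta$ alone. Checking the stability and noise assumptions for concrete features and sampling rules is a separate problem that we have not addressed.

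\appendices

\section{Proof of Proposition~\ref{prop:counter}}\label{app:counter}
\begin{proof}
The assumptions hold with $f=0$ and all constants equal to $1$.

1) We have $M_n\ge W_n^2=\prod_{k<n}(1-\eta_k)^2$. No factor vanishes and $\sum_k\eta_k<\infty$, so these products are positive and have a positive limit.

2) We have $\E[M_{n+1}|\cF_n]\ge\rho_{n+1}(1-\gamma_n)^2\theta_n^2$, and $\theta_n$ is normal with positive variance.

3) We have $\E[M_2]\ge\rho_2(\E[\theta_2])^2=\rho_2(1-\gamma_0)^2(1-\gamma_1)^2$. This grows like $\bar\gamma^3$, while $B_1=\mathcal{O}(\bar\gamma)$.
\end{proof}

To see the first failure in \alg, take indicator features, $\theta_0=0$, $W_0=0$, and the step sizes of~\cite{xiong} with $\bar\gamma\le1$. Fix $\delta>0$ and set $Q=(S_{\max}+\delta)/(1-\alpha)$. While $|W_n|\le\delta$, each update replaces one coordinate of $\theta_n$ by a convex combination of numbers in $[-Q,Q]$. Since $\sum_n\eta_n\le10\bar\eta$, induction gives $|W_n|\le20\bar\eta Q\le\delta$ for all $n$ whenever $\bar\eta\le\delta/(20Q)$. An index larger than $\delta$ is then never approached.

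\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
\textit{Step 1: One recursion.} Taking $\theta=f(W)$ in Assumption~\ref{as:stable} and letting $W\to W^*$ from both sides gives $g(f(W^*),W^*)=0$. Assumption~\ref{as:lip} then yields $\|h\|\le L_h\|\tilde\theta\|$ and $|g|\le L_g(\|\tilde\theta\|+(1+L_f)|\tilde W|)$, so that
\begin{align}\label{eq:growth}
(1+L_f)\|G\|\le L\|z\|.
\end{align}
Let $D_n:=\operatorname{diag}(\gamma_nI_d,\eta_n)$. The updates~\eqref{eq:fast}--\eqref{eq:slow} read
\begin{align}\label{eq:one}
z_{n+1}=z_n+D_nv_n,\quad v_n:=G_n+e_n+(\xi_{n+1},0),
\end{align}
where $e_n:=\big((f(W_n)-f(W_{n+1}))/\gamma_n,\,0\big)$. By~\eqref{eq:slow}, $e_n$ is $\cF_n$-measurable and $\|e_n\|\le L_f\rho_n\|G_n\|$. In particular, \eqref{eq:growth} and~\eqref{eq:one} show inductively that every $z_n$ is square integrable.

\textit{Step 2: One expansion.} Fix $n\ge N$. Both conditions in~\eqref{eq:N} persist at $n$, because $p\le q\le1$. Assumption~\ref{as:stable} and~\eqref{eq:growth} give $\mu\le L$, so $\varepsilon_n\le\mu$ implies $\rho_n\le1$ and $\mu\eta_n\le\mu\gamma_n\le1$. Hence, by~\eqref{eq:growth},
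\begin{align}\label{eq:e}
\|e_n\|\le L\rho_n\|z_n\|,\qquad\|G_n+e_n\|\le L\|z_n\|.
\end{align}
Observe that $M_n=\eta_nz_n^\intercal D_n^{-1}z_n$. Since $\rho_{n+1}\le\rho_n$,
\begin{align*}
M_{n+1}&\le\eta_nz_{n+1}^\intercal D_n^{-1}z_{n+1}\\
&=M_n+2\eta_nz_n^\intercal v_n+\eta_nv_n^\intercal D_nv_n.
\end{align*}
Taking conditional expectations, we obtain
\begin{align}
\E[M_{n+1}|\cF_n]
&\overset{(a)}{\le}M_n+2\eta_nz_n^\intercal(G_n+e_n)\nonumber\\
&\qquad+\gamma_n\eta_n\big(\|G_n+e_n\|^2+\Lambda\big)\nonumber\\
&\overset{(b)}{\le}M_n-\eta_n(2\mu-\varepsilon_n)\|z_n\|^2+\gamma_n\eta_n\Lambda\nonumber\\
&\overset{(c)}{\le}(1-\mu\eta_n)M_n+\gamma_n\eta_n\Lambda,\label{eq:drift}
\end{align}
where (a) uses $v_n^\intercal D_nv_n\le\gamma_n\|v_n\|^2$ and Assumption~\ref{as:noise}, (b) uses Assumption~\ref{as:stable} and~\eqref{eq:e}, and (c) uses $\varepsilon_n\le\mu$ and $M_n\le\|z_n\|^2$.

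\textit{Step 3: Induction.} Put $t=n+K$, $U=(N+K)^2\E[M_N]$ and $\kappa=2\Lambda/\mu$. The claim $\E[M_n]\le Ut^{-2}+\kappa\gamma_n$ is clear for $n=N$. If it holds at $n$, then~\eqref{eq:drift}, $2/t\le\mu\eta_n\le1$ and $p\le1$ give
\begin{align*}
\E[M_{n+1}]&\le(1-\mu\eta_n)Ut^{-2}+(1-\mu\eta_n/2)\kappa\gamma_n\\
&\le(1-2/t)Ut^{-2}+(1-p/t)\kappa\bar\gamma t^{-p}\\
&\le U(t+1)^{-2}+\kappa\gamma_{n+1}.
\end{align*}
The last line uses $(1-r/t)t^{-r}\le(t+1)^{-r}$ for $r>0$, which is the tangent inequality for the convex function $t^{-r}$.
\end{proof}

\section{Proofs of Corollary~\ref{cor:main} and Proposition~\ref{prop:minimal}}\label{app:cor}

\subsection{Proof of Corollary~\ref{cor:main}}
\begin{proof}
From~\eqref{eq:C1} and $(1+L_h\bar\gamma)^2\ge4L_h\bar\gamma$, we have $C_1\ge L_h^2\bar\gamma\bar\eta$ and $C_1\ge8L_g^2L_h\bar\eta^3/\bar\gamma^2$. Since $K^{2/3}=C_1$, condition~\eqref{eq:eta} gives
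\begin{align*}
\gamma_0&=\frac{\bar\gamma}{C_1}\le\frac{1}{L_h^2\bar\eta}\le\frac{\mu}{2L^2},\\
\rho_0^2&=\frac{\bar\eta^2}{\bar\gamma^2C_1}\le\frac{1}{8L_g^2L_h\bar\eta}\le\frac{\mu^2}{16L^2}.
\end{align*}
It also gives $K\mu\eta_0=\mu\bar\eta\ge2$, because $L\ge L_h$. Thus~\eqref{eq:N} holds with $N=0$. Apply~\eqref{eq:main} at $n+1$, and use $M_0\le\|z_0\|^2$, $2/\mu\le\bar\eta$ and
\[
\Big(\frac{K}{n+1+K}\Big)^2\le\Big(\frac{K}{n+1+K}\Big)^{2/3}\le\frac{C_1}{(n+1)^{2/3}}.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:minimal}}
\begin{proof}
By~\eqref{eq:separate} and continuity, $g(\theta,W^*)=0$ for every $\theta$. Hence $\tilde W_{n+1}=(1-c_n\eta_n)\tilde W_n$ for some $c_n\in[\mu_2,L_g]$. Multiplying these factors gives $\tilde W_n^2=\mathcal{O}(n^{-2\mu_2\bar\eta})=\mathcal{O}(n^{-2/3})$, with a deterministic constant.

Let $x_n=\E[\|\tilde\theta_n\|^2]$. For large $n$, we have $\rho_n\le1$ and $\varepsilon_n\le\mu_1$. Squaring the first block of~\eqref{eq:one} and using~\eqref{eq:separate} and~\eqref{eq:e} gives
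\begin{align*}
x_{n+1}&\le(1-2\mu_1\gamma_n)x_n+\gamma_n\varepsilon_n\big(x_n+\E[\tilde W_n^2]\big)+\gamma_n^2\Lambda\\
&\le(1-\mu_1\gamma_n)x_n+C\gamma_n^2
\end{align*}
for a constant $C$, since $\tilde W_n^2=\mathcal{O}(\gamma_n)$. Also $\gamma_{n+1}\ge(1-\mu_1\gamma_n/2)\gamma_n$ for large $n$. The inequality $x_n\le C'\gamma_n$ therefore passes from $n$ to $n+1$ for all large $n$ and every $C'\ge2C/\mu_1$. Choosing $C'$ large enough to start the induction yields $\rho_nx_n=\mathcal{O}(1/n)$, which proves the rate.

Finally, for $\bar\eta<1/3$, the example of Proposition~\ref{prop:counter} has $\mu_2=1$ and $W_n^2=\prod_{k=1}^{n}(1-\bar\eta/k)^2$. This is of order $n^{-2\bar\eta}$, which is not $\mathcal{O}(n^{-2/3})$.
\end{proof}

\end{document}
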